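# Do rate and CV determine the input of integrate & fire neurons beyond the diffusion approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The firing rate and the coefficient of variation (CV) of the interspike interval are known to fix the mean and intensity of the Gaussian white noise driving a perfect or leaky integrate & fire neuron. We ask whether this remains true for input made of finite synaptic events.

First let the unknowns be a constant current and the amplitude scale of the noise. We prove that, at fixed rate, the interval increases with this scale in the convex order. The result holds for every Lévy noise and, if the constant current is subthreshold, for renewal pulse trains and on–off noise. Equal rates and equal finite CVs then force identical spike trains. For the pulse-driven leaky neuron they force identical parameters, provided some pulses are inhibitory or smaller than half the distance from reset to threshold.

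Next let the unknowns be the excitatory and inhibitory rates of Stein's model with subthreshold constant current. These are unique if the excitatory amplitudes are exponentially distributed, for any inhibitory amplitudes of finite mean. For suitable fixed amplitudes, arbitrarily many pairs of input rates give the same rate and CV.

## 1 Introduction

Stochastic integrate & fire (IF) neurons are commonly matched to data, or to one another, through the firing rate and the CV of the interspike interval (ISI). Tuckwell and Richter (1978) already estimated input parameters from ISI moments. The argument that irregular cortical firing reveals a balance of excitation and inhibition (Shadlen and Newsome, 1998) is an inference of the same kind. Such inferences presuppose that different inputs do not produce the same statistics.

Vilela and Lindner (2009) examined this premise for Gaussian white noise. For the perfect (PIF) and leaky (LIF) models they proved that rate and CV determine the mean and intensity of the input. They obtained the same conclusion for the quadratic model from a numerically established monotonicity property. They closed by asking what happens for shot noise, as in the model of Stein (1965), and for temporally correlated input.

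Exact firing statistics are now known for several such inputs. They cover exponentially distributed excitatory amplitudes (Borovkov and Novikov, 2008; Richardson and Swarbrick, 2010; Droste and Lindner, 2017), inhibitory shot noise (Olmi et al., 2017) and dichotomous noise (Droste and Lindner, 2014). Wang and Zhang (2026) treat the mean passage time for renewal pulses with exponential amplitudes. To our knowledge, none of these formulas has been shown to be invertible, and for general amplitudes no explicit formula is available. The usual comparison theorems for passage times (see Sacerdote and Giraudo, 2013) show that one neuron fires sooner than another, so they cannot distinguish two neurons of equal rate.

Beyond the diffusion approximation the question has two versions, because noise can be strengthened by making synaptic events larger or by making them more frequent. We show that the two versions have different answers.

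For the size of the events there is a general law. At fixed rate, larger events increase, or leave unchanged, the mean of every convex function of the ISI. This holds for the PIF and LIF with any Lévy noise, and with two classes of correlated noise when the constant current is subthreshold. Uniqueness follows for synaptic input, apart from explicit degenerate cases. The PIF and LIF results of Vilela and Lindner correspond to one noise and one convex function. For the frequency of the events, uniqueness depends on the amplitude distribution.

Section 2 defines the models and measures. Section 3 treats unknown mean and amplitude. Sections 4 and 5 treat unknown input rates, with exponential and with fixed amplitudes. Section 6 lists what remains open.

## 2 Integrate & fire models with non-Gaussian input

### 2.1 The models and their first-passage problem

The voltage obeys

$$dv=(\mu-\gamma v)\,dt+\sigma\,dL(t), \tag{1}$$

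with $\gamma=0$ for the PIF and $\gamma=1$ for the LIF. When $v$ exceeds $v_{th}$, a spike is recorded and $v$ is reset to $v_r<v_{th}$. The law of $L$ is fixed. The input parameters are the constant current $\mu$ and the amplitude scale $\sigma>0$. When the input has a finite mean and a finite positive intensity, these are in one-to-one correspondence with $(\mu,\sigma)$.

We consider three classes of input.

**(I) Lévy noise.** Here $L$ is any Lévy process, and every $\mu$ is admissible. The main example is *Stein input*: Poisson pulses with independent, identically distributed (i.i.d.) nonzero amplitudes $\xi$ of either sign, or a Brownian motion, or the independent sum of both.

**(II) Renewal pulses.** Here $L$ jumps by i.i.d. nonzero amplitudes $\xi$ at the events of an independent renewal process, whose interval density is positive on $(0,\infty)$. The admissible currents are $\mu\le\gamma v_{th}$.

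**(III) On–off noise.** Here $dL/dt$ alternates between 1 and 0. All durations are independent. The on-periods are exponential, and the off-periods have any fixed distribution on $(0,\infty)$. The admissible currents are $\mu\le\gamma v_{th}$.

Classes (II) and (III) are temporally correlated. The restriction on $\mu$ ensures that spikes occur only at a pulse or in the on state. In all three classes the input therefore starts afresh at each spike, and the ISIs are i.i.d. We put a spike at time zero.

Define

$$Y(t)=\int_0^t e^{\gamma s}dL(s),\qquad h(t)=\int_0^te^{\gamma s}ds,\qquad \varepsilon=\frac{v_{th}-v_r}{\sigma},\qquad \beta=\frac{\gamma v_{th}-\mu}{\sigma}.$$

Solving Eq. (1) gives $e^{\gamma t}(v_{th}-v)=\sigma[\varepsilon+\beta h(t)-Y(t)]$. The ISI is thus

$$T=\inf\{t>0:\ Y(t)>c(t)\},\qquad c(t)=\varepsilon+\beta h(t). \tag{2}$$

The pairs $(\varepsilon,\beta)$ and $(\mu,\sigma)$ determine each other. For each input realization, $T$ is nondecreasing in $\varepsilon$ and in $\beta$.

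### 2.2 Measures

The rate is $r=1/\langle T\rangle$, and $CV^2=\langle T^2\rangle/\langle T\rangle^2-1$.

We say that $T_1$ precedes $T_2$ in the *convex order* if $\langle f(T_1)\rangle\le\langle f(T_2)\rangle$ for every convex $f$. For nonnegative variables with equal finite means, this is equivalent to

$$\langle T_2\wedge u\rangle\le\langle T_1\wedge u\rangle\quad\text{for all }u>0, \tag{3}$$

where $\wedge$ denotes the minimum. The order is preserved under independent sums. Both facts are in Shaked and Shanthikumar (2007, Sec. 3.A).

As an auxiliary measure we use, for $q>0$ and $0<u\le\infty$,

$$K_u(\varepsilon,\beta)=\Big\langle\int_0^{T\wedge u}e^{-qt}dt\Big\rangle. \tag{4}$$

It is always finite, and it increases to $\langle T\wedge u\rangle$ as $q\downarrow0$.

## 3 Input of unknown mean and amplitude

**Theorem 1.** *Consider the PIF or LIF with an input of class (I), (II) or (III). Let two admissible pairs $(\mu_1,\sigma_1)$ and $(\mu_2,\sigma_2)$ with $\sigma_1\le\sigma_2$ give the same positive rate. Then $T_1$ precedes $T_2$ in the convex order. If the two pairs also give the same finite CV, they produce the same spike train for almost every realization of $L$.*

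As in Vilela and Lindner (2009), we move along a contour line of the rate. In place of moment formulas we use the following observation. A small change of the boundary $c$ matters only for trajectories that just touch it. At that moment the neuron is always in the same state, so the resulting delay does not depend on when the touch occurs. Along a contour line, more noise lowers the boundary at early times and raises it at late times. Identically distributed delays are thus removed from early spikes and added to late ones.

We make this exact for a neuron whose threshold is inspected at discrete times, and then pass to the limit. The decomposition involved is a version of the classical splitting of a path at its maximum (see Greenwood and Pitman, 1980). Derivatives of crossing probabilities with respect to the boundary have been studied for diffusions by Borovkov and Downes (2010).

### 3.1 Contour lines for a sampled neuron

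Let $(\tau_k,\xi_k)$, $k\ge1$, be i.i.d. pairs with $0<\tau_k<\infty$. The two components of a pair may be dependent. Let $Z_k$ be independent standard Gaussians, independent of the pairs, and let $\delta>0$. Put $t_0=0$ and

$$t_n=\sum_{k\le n}\tau_k,\qquad Y_n=\sum_{k\le n}e^{\gamma t_k}(\xi_k+\delta Z_k),\qquad W_n=Y_n-\beta h(t_n).$$

The *sampled neuron* fires at the first $t_n$, $n\ge1$, with $W_n>\varepsilon$. If there is none, $T=\infty$. This definition makes sense for all real $\varepsilon$ and $\beta$. We fix $q>0$ and define $K_u$ by Eq. (4).

**Lemma 1.** *For the sampled neuron, $K_u$ is continuously differentiable, with*

$$\frac{\partial K_u}{\partial\varepsilon}=\int G(u-s)\,\rho(ds),\qquad \frac{\partial K_u}{\partial\beta}=\int h(s)\,G(u-s)\,\rho(ds). \tag{5}$$

*Here $G(x)=K_x(0,\beta)$ for $x>0$, and $G(x)=0$ otherwise. The measure $\rho$ on $(0,\infty)$ is nonzero, satisfies $\int(1+h)\,d\rho<\infty$, and does not depend on $u$.*

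*Proof.* Let $P'$ denote probability conditional on all the pairs $(\tau_k,\xi_k)$. Then

$$K_u=\sum_{n\ge0}\big\langle w_n\,P'(W_1\le\varepsilon,\dots,W_n\le\varepsilon)\big\rangle,\qquad w_n=\int_{t_n\wedge u}^{t_{n+1}\wedge u}e^{-qt}dt. \tag{6}$$

Under $P'$, the vector $(Y_1,\dots,Y_n)$ is nondegenerate Gaussian with independent increments. The probability in Eq. (6) is its distribution function at $(c(t_1),\dots,c(t_n))$. The derivative with respect to the $k$-th argument is

$$p_k\,P'(W_j-W_k\le0\text{ for }k<j\le n),$$

where $p_k$ is the density of $W_k$ at $\varepsilon$, restricted to the event $W_1,\dots,W_{k-1}\le\varepsilon$.

The number $p_k$ depends only on the first $k$ pairs. The $k$-th increment has standard deviation $\delta e^{\gamma t_k}$, so $0<p_k\le e^{-\gamma t_k}/\delta$. Also $h(t)e^{-\gamma t}\le t$. Hence the $\varepsilon$- and $\beta$-derivatives of the $n$-th integrand in Eq. (6) are bounded, uniformly in the parameters, by

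$$n(1+t_n)e^{-qt_n}/(q\delta).$$

The means of these bounds are summable, because $\langle e^{-qt_n/2}\rangle$ decays geometrically. We may therefore differentiate term by term, and the derivatives are continuous.

Now $W_j-W_k=e^{\gamma t_k}\widetilde W_{j-k}$, where $\widetilde W$ is built in the same way from the variables with index greater than $k$. The conditions $W_j-W_k\le0$ thus say that an independent sampled neuron with parameters $(0,\beta)$ has not yet fired. Summing over $n\ge k$ and averaging over the later pairs gives $p_ke^{-qt_k}G(u-t_k)$.

Since $\partial c/\partial\varepsilon=1$ and $\partial c/\partial\beta=h$, we obtain Eq. (5) with

$$\rho(ds)=\sum_{k\ge1}\big\langle e^{-qt_k}p_k\,\mathbf 1\{t_k\in ds\}\big\rangle .$$

The bounds on $p_k$ give the stated properties of $\rho$. ∎

**Lemma 2.** *For the sampled neuron, let $\varepsilon_1\ge\varepsilon_2>0$ and let $\beta_1,\beta_2$ be arbitrary. Then, with $x_+=\max(x,0)$,*

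$$K_u(\varepsilon_2,\beta_2)-K_u(\varepsilon_1,\beta_1)\le\big[K_\infty(\varepsilon_2,\beta_2)-K_\infty(\varepsilon_1,\beta_1)\big]_+ . \tag{7}$$

*Proof.* Since $G(\infty)>0$, both partial derivatives of $K_\infty$ are positive. We have $T\to\tau_1$ as $\beta\to-\infty$, and $T\to\infty$ as $\beta\to\infty$. The range of $K_\infty(\varepsilon,\cdot)$ is therefore the same open interval for every $\varepsilon$. By the implicit function theorem, each contour line of $K_\infty$ is the graph of a differentiable function $\beta(\varepsilon)$, defined for all $\varepsilon$, with

$$\frac{d\beta}{d\varepsilon}=-\frac1{\bar h},\qquad \bar h=\frac{\int h\,d\rho}{\int d\rho}.$$

Choose $s_0$ with $h(s_0)=\bar h$. Because $\int(1-h/\bar h)\,d\rho=0$, the derivative of $K_u$ along the contour line is

$$\frac{dK_u}{d\varepsilon}=\int\Big(1-\frac{h(s)}{\bar h}\Big)\big[G(u-s)-G(u-s_0)\big]\rho(ds)\ \ge0. \tag{8}$$

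The inequality holds because both factors are nonincreasing in $s$ and vanish at $s_0$.

Follow the contour line from $(\varepsilon_2,\beta_2)$ to a point $(\varepsilon_1,\beta')$. Eq. (8) gives $K_u(\varepsilon_2,\beta_2)\le K_u(\varepsilon_1,\beta')$. If $\beta'\le\beta_1$, the left side of Eq. (7) is consequently at most zero.

If $\beta'>\beta_1$, the ISI at $(\varepsilon_1,\beta')$ is at least $T_1$ for every realization. Then

$$K_u(\varepsilon_1,\beta')-K_u(\varepsilon_1,\beta_1)\le K_\infty(\varepsilon_1,\beta')-K_\infty(\varepsilon_1,\beta_1),$$

and Eq. (7) follows again. ∎

### 3.2 Ordering of the ISI distributions at fixed rate

We now prove Theorem 1 in four steps.

**Eq. (7) is stable under limits.** Let $M_\beta(t)$ be the supremum of $Y-\beta h$ over time zero and the inspected times in $[0,t]$. For the model of Eq. (2), all times are inspected. In either case, for $\varepsilon>0$,

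$$K_u(\varepsilon,\beta)=\int_0^ue^{-qt}P(M_\beta(t)\le\varepsilon)\,dt .$$

Thus $K_u(\cdot,\beta)$ is the distribution function of a finite measure.

Suppose that, along a sequence of models satisfying Eq. (7), the suprema $M_{\beta_1}(t)$ and $M_{\beta_2}(t)$ converge almost surely, for each $t$, to those of a limiting model. The four distribution functions in Eq. (7) then converge outside a countable set. Hence Eq. (7) holds in the limiting model at $\varepsilon_1+\eta$ and $\varepsilon_2+\eta$, for all but countably many $\eta>0$. Right continuity gives it at $\eta=0$.

In particular, Eq. (7) holds for $\delta=0$, since only finitely many $t_n$ lie in $[0,t]$.

**Eq. (7) holds for the three classes.** Given inspection times $t_k$, put

$$\xi_k=\int_{(t_{k-1},t_k]}e^{-\gamma(t_k-s)}dL(s).$$

With $\delta=0$ we then have $Y_n=Y(t_n)$.

- In class (I), take $t_k=k2^{-j}$. The pairs $(\tau_k,\xi_k)$ are i.i.d. The process $Y$ is right-continuous and almost surely continuous at any fixed time, so the sampled suprema converge as $j\to\infty$.
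- In class (II), take the pulse times. Admissibility means $\beta_i\ge0$, so $Y-\beta_ih$ does not increase between pulses. The sampled and true suprema coincide.
- In class (III), let $t_k$ be the time at which $L$ reaches $k2^{-j}$. The pairs are i.i.d. because the on-periods are memoryless. As $j\to\infty$, the inspection times become dense in the on-periods. The function $Y-\beta_ih$ is continuous and does not increase during off-periods, so the suprema converge.

**Convex order.** The assumption $\sigma_1\le\sigma_2$ means $\varepsilon_1\ge\varepsilon_2$. Let $q\downarrow0$ in Eq. (7). The right side tends to zero because the mean ISIs are equal and finite. This gives Eq. (3).

**Equal CVs.** If the second moments are finite, then

$$\langle T_2^2\rangle-\langle T_1^2\rangle=2\int_0^\infty\big[\langle T_1\wedge u\rangle-\langle T_2\wedge u\rangle\big]du .$$

The integrand is continuous and nonnegative. For equal CVs it vanishes identically, so $T_1$ and $T_2$ have the same law.

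Drive both neurons with the same $L$. There is a $t^*\in[0,\infty]$ such that $c_1\ge c_2$ before $t^*$ and $c_1\le c_2$ from $t^*$ on. Hence $T_2\wedge t^*\le T_1\wedge t^*$. These two variables have the same law, so they are almost surely equal.

Thus either both neurons fire together before $t^*$, or neither fires before $t^*$. In the latter case $T_1\le T_2$. So $T_1\le T_2$ almost surely, and equality of the laws gives $T_1=T_2$. The argument repeats after each spike. ∎

**Spike counts.** The ordering extends to the number $n_t$ of spikes of the stationary train in a window of length $t$. Let $S_j$ be a sum of $j$ independent ISIs. Counting the spikes that have at least $j$ successors in the window gives

$$\langle(n_t-j)_+\rangle=r\langle(t-S_j)_+\rangle .$$

The right side is $r$ times the mean of a convex function of $S_j$. Under the assumptions of Theorem 1, the counts are therefore convexly ordered too. In particular, at fixed rate the Fano factor is nondecreasing in $\sigma$ for every counting window.

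### 3.3 Uniqueness of mean and amplitude

**Theorem 2.** *Consider the PIF or LIF with Stein input or an input of class (II) or (III). Let $(\mu,\sigma)$ be admissible, with positive rate and finite CV. If the noise consists of pulses only, assume that*

1. *$\sigma\xi<(v_{th}-v_r)/2$ with positive probability, and*
2. *$\mu\ne0$ in the case of the PIF.*

*Then no other admissible pair has the same rate and CV.*

By Theorem 1, a second pair would produce the same spike train almost surely. Appendix A excludes this.

Condition 1 holds whenever there is inhibition, and its constant $1/2$ cannot be raised. To see this, take the LIF with Poisson pulses of fixed size $\xi=a>0$, with $\beta=a$ and $a<\varepsilon<2a$. The scaled distance $(v_{th}-v)/\sigma$ relaxes toward $a$. It lies in $(a,2a)$ before the first pulse and in $(0,a)$ after it. Every neuron in this family fires at exactly every second pulse.

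Condition 2 cannot be dropped either. A PIF with $\mu=0$ and pulses of fixed size merely counts them.

## 4 Stein's model with exponential excitatory amplitudes

We now fix the amplitudes and the constant current, and take the input rates as unknowns:

$$dv=(\mu-v)\,dt+dL_E-dL_I,\qquad \mu\le v_{th}. \tag{9}$$

Here $L_E$ and $L_I$ are independent compound Poisson processes with rates $\lambda_E>0$ and $\lambda_I\ge0$. In this section the excitatory amplitudes are exponential with mean $a$. The inhibitory amplitudes $A>0$ have any distribution of finite mean.

### 4.1 ISI moments and contour lines of the rate

For $0<s<1/a$ define

$$\chi(s)=\int_0^s\frac{1-\langle e^{-xA}\rangle}{x}dx,\qquad R(s)=(1-as)e^{-(v_{th}-v_r)s},$$

$$B(s)=(1-as)^{\lambda_E-1}e^{(v_{th}-\mu)s+\lambda_I\chi(s)},\qquad C(s)=\frac{1-R(s)}{s}B(s).$$

Unless limits are shown, integrals in this section run over $(0,1/a)$.

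The threshold can be crossed only by an excitatory pulse, so the overshoot is exponential and independent of $T$. For this situation Borovkov and Novikov (2008, Theorem 3) prove

$$\langle e^{-qT}\rangle=\frac{\int s^{q-1}R(s)B(s)\,ds}{\int s^{q-1}B(s)\,ds},\qquad q>0. \tag{10}$$

Equivalently,

$$\frac{1-\langle e^{-qT}\rangle}{q}=\frac{\int s^qC\,ds}{a^{-q}+q\int s^{q-1}(B-1)\,ds}.$$

Since $B(s)-1=O(s)$ at zero, we can expand to first order in $q$. This gives

$$\langle T\rangle=\int C\,ds,\qquad \frac{\langle T^2\rangle}2=\langle T\rangle\Big(\int\frac{B-1}{s}ds-\ln a\Big)-\int C\ln s\,ds. \tag{11}$$

Both moments are continuous in the input rates. The mean increases strictly with $\lambda_I$. It decreases strictly from $\infty$ to $0$ as $\lambda_E$ runs through $(0,\infty)$. Each contour line of the firing rate is therefore the graph of a continuous, strictly increasing function $\lambda_E(\lambda_I)$ on $[0,\infty)$. We denote the CV at its end point $\lambda_I=0$ by $CV_0(r)$.

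### 4.2 Uniqueness of the input rates

**Theorem 3.** *For Eq. (9) with exponential excitatory amplitudes and inhibitory amplitudes of finite mean, the CV increases strictly and without bound along every contour line of the rate. The map $(\lambda_E,\lambda_I)\mapsto(r,CV)$ is thus a bijection from $(0,\infty)\times[0,\infty)$ onto $\{(r,CV):r>0,\ CV\ge CV_0(r)\}$.*

*Proof.* Take two points on one contour line, with rate differences $\delta_E>0$ and $\delta_I>0$. Then $C_2=C_1e^{-\varphi}$, where

$$\varphi(s)=-\delta_E\ln(1-as)-\delta_I\chi(s).$$

The function $\chi$ is concave, so $\varphi$ is strictly convex, and $\varphi(0)=0$. Since $\int C_1\,ds=\int C_2\,ds$, the function $\varphi$ must change sign. Hence there is an $s_0$ with $C_2>C_1$ for $s<s_0$ and $C_2<C_1$ for $s>s_0$.

Because $R$ decreases, the function

$$\kappa(s)=\frac{\langle T\rangle}{1-R(s)}-\ln s$$

is strictly decreasing. Eq. (11) and the equality of the means give

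$$\frac{\langle T_2^2\rangle-\langle T_1^2\rangle}{2}=\int(C_2-C_1)\,[\kappa(s)-\kappa(s_0)]\,ds. \tag{12}$$

The integrand is positive except at $s_0$, which proves strict monotonicity.

To prove unboundedness, fix the first point and let $\delta_I\to\infty$. The ratio $\omega(s)=-\ln(1-as)/\chi(s)$ is strictly increasing, and

$$\varphi(s)=\delta_I\,\chi(s)\,[\omega(s)/\omega(s_0)-1].$$

If $s_0$ stayed away from zero along a subsequence, $\varphi$ would tend to $-\infty$ on an interval, and $\int C_2\,ds$ would diverge. Hence $s_0\to0$ and $\kappa(s_0)\to\infty$. It also follows that $C_2(s)\to0$ for each fixed $s$.

With $s_1=1/(2a)$, the right side of Eq. (12) is eventually at least

$$[\kappa(s_0)-\kappa(s_1)]\int_{s_1}^{1/a}(C_1-C_2)\,ds .$$

The integral tends to a positive limit, so this bound diverges. ∎

In this model, adding inhibition and balancing it by excitation always makes firing more irregular, and the CV identifies how much has been added.

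## 5 Stein's model with fixed amplitudes

Now let the pulses in Eq. (9) have fixed sizes $a_E$ and $a_I$, and take $\mu=v_r=0$ and $v_{th}=1$. Non-monotonic behaviour of the CV for fixed amplitudes was noticed numerically long ago (Tuckwell and Richter, 1978). We show that it can occur along a contour line of the rate, any number of times.

**Theorem 4.** *For every $n$ there are arbitrarily small amplitudes $a_E,a_I>0$ for which at least $n$ distinct pairs of positive input rates give the same firing rate and CV.*

The construction uses $a_I\ll a_E$ and high firing rates. For a large integer $k$, set

$$\theta=k-\tfrac12,\qquad d=\frac1{2k^2+1},\qquad a_E=\frac1\theta,\qquad a_I=d\,a_E .$$

Measure voltage in units of $a_E$ and time in units of $1/\lambda_E$. The threshold is then $\theta$, and the leak coefficient is $\gamma=1/\lambda_E$. Excitatory pulses have size and rate 1. Inhibitory pulses have size $d$ and rate $\nu=\lambda_I/\lambda_E$, which we write as $\nu=x/(kd)$.

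We use $(x,\gamma)$ as parameters, with $1\le x\le1+n/2$, and take $k\ge8(1+n/2)$.

### 5.1 Oscillation of the CV without leak

Let $\gamma=0$. Let $t_i$ be the time of the $i$-th excitatory pulse, and $H(t)$ the total inhibition received by time $t$. Then $T=t_N$ with $N=k+J$, where

$$J=\min\{i\ge0:\ H(t_{k+i})<i+\tfrac12\}.$$

Since $\nu(e^d-1)\le2x/k\le1/4$, Markov's inequality gives

$$P(J>i)\le e^{-i}\langle e^{H(t_{k+i})}\rangle=e^{-i}[1-\nu(e^d-1)]^{-(k+i)}\le e^{4x-i/2}. \tag{13}$$

All moments of $J$ are therefore bounded uniformly in $k$.

Put $U=(T-N)/\sqrt k$. Wald's identities give $\langle U\rangle=0$ and $k\langle U^2\rangle=\langle N\rangle$. Consequently

$$\langle T\rangle=k+O(1),\qquad \operatorname{Var}T=k+2\sqrt k\,\langle UJ\rangle+O(1). \tag{14}$$

As $k\to\infty$, the variable $\zeta_k=(t_k-k)/\sqrt k$ converges in law to a standard Gaussian $Z$. By Eq. (13), $U-\zeta_k\to0$ in probability. For fixed $i$, the centred variable $H(t_{k+i})-xt_{k+i}/k$ has variance $dx(k+i)/k=O(k^{-2})$. Hence

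$$\sqrt k\,[H(t_{k+i})-x]-x\zeta_k\to0\quad\text{in probability}.$$

If $x$ is an integer, $(U,J)$ therefore converges in law to $(Z,x)$. If $x-\frac12$ is an integer, it converges to $(Z,\ x-\frac12+\mathbf 1\{Z>0\})$.

The product $UJ$ is uniformly integrable, because $U$ is bounded in $L^2$ and $J$ in $L^6$. Eq. (14) now yields

$$k^{3/2}\Big(CV^2-\frac1k\Big)\longrightarrow\begin{cases}0,&x\text{ an integer},\\ \sqrt{2/\pi},&x-\frac12\text{ an integer}.\end{cases} \tag{15}$$

Fix any sufficiently large $k$. There is then a number $CV_*$ such that $CV-CV_*$ alternates strictly in sign at the points $x_l=1+l/2$, $l=0,\dots,n$.

### 5.2 Non-uniqueness of the input rates

Let $m(x,\gamma)$ be the mean ISI in the scaled units. We first show that $m$ and the CV are continuous on $[x_0,x_n]\times[0,\gamma_0]$, where $\gamma_0=1/(4\theta)$.

Realize the inhibition by running one unit-rate Poisson process at speed $\nu$. At a given parameter point, the voltage just after each excitatory pulse, computed without reset, is almost surely continuous in the parameters. It also differs from $\theta$ almost surely:

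- For $\gamma=0$ it lies in $d\mathbb Z$, whereas $\theta$ does not.
- For $\gamma>0$ it equals 1 if there was no earlier pulse. Otherwise it is a nonconstant analytic function of the pulse intervals, which have a joint density.

So $T$ is almost surely locally constant in the parameters.

Before the spike, the leak removes at most $\gamma_0\theta=1/4$ per unit time. The voltage after pulse $i$ is therefore at least $i-H(t_i)-t_i/4$, with $H$ evaluated at $x=x_n$. This random walk has positive drift, and its steps have exponential tails. Its passage time over $\theta$ is a square-integrable bound on $T$ for all parameters. Dominated convergence gives the claimed continuity.

Decrease $\gamma_0$ so that the sign of $CV-CV_*$ at each $x_l$ persists for $0\le\gamma\le\gamma_0$. In the original time units the mean ISI is $\gamma m(x,\gamma)$. Choose $T_*$ with $0<T_*<\gamma_0\min_xm(x,\gamma_0)$.

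Consider a rectangle $[x_l,x_{l+1}]\times[0,\gamma_0]$. The continuous function $\gamma m-T_*$ has strictly opposite signs on one pair of opposite sides, and $CV-CV_*$ has strictly opposite signs on the other pair. By the Poincaré–Miranda theorem (see Kulpa, 1997), two such functions have a common zero in the interior.

The $n$ rectangles give $n$ distinct pairs $(\lambda_E,\lambda_I)=(1/\gamma,\nu/\gamma)$, all with rate $1/T_*$ and coefficient of variation $CV_*$. This proves Theorem 4. ∎

## 6 Conclusions

The uniqueness of mean and amplitude for the PIF and LIF does not depend on Gaussian noise or on explicit moment formulas. It comes from an ordering of whole ISI distributions, which rests on linear subthreshold dynamics and on an input that starts afresh whenever the threshold is touched. For the inputs of Theorem 1, amplifying the noise at fixed firing rate never regularizes the spike train.

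Input rates behave differently. With subthreshold constant current and exponential excitatory amplitudes, rate and CV determine them. With fixed amplitudes they need not, even if every pulse is a small fraction of the distance to threshold.

Our argument does not cover Ornstein–Uhlenbeck input, classes (II) and (III) with suprathreshold current, or adaptation. In these cases the state at threshold is not unique. Reversal potentials (Richardson, 2024) and nonlinear subthreshold dynamics also lie outside Eq. (2). Finally, we have not decided whether Theorem 4 extends to comparable excitatory and inhibitory amplitudes at cortical firing rates.

## Appendix A: Identical spike trains imply identical parameters

Let neuron 1 satisfy the assumptions of Theorem 2. Suppose that a different admissible pair gives $T_2=T_1$ almost surely. No ordering of $\sigma_1$ and $\sigma_2$ is assumed here. Since $h$ is strictly increasing, the boundaries $c_1$ and $c_2$ agree at no more than one time. We write $\varepsilon,\beta$ for the parameters of neuron 1.

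### A.1 Continuous crossings

If $Y$ is continuous at the common spike time $T$, then $c_1(T)=Y(T)=c_2(T)$. Continuous crossings are thus almost surely confined to a single deterministic time. This is impossible in the following three cases.

*There is a Brownian component.* For any open subinterval of $(0,1)$, there is positive probability that no pulse arrives before time 1 and that $T_1$ falls in that subinterval.

*The input is on–off noise.* Every crossing is continuous, so $T$ would equal a constant $t$, with $Y(t)=c_1(t)$ almost surely. But $Y(t)=h(t)$ if the input stays on, and $Y(t)<h(t)$ otherwise. Both events have positive probability.

*The input consists of Poisson pulses and $\beta<0$.* If no pulse arrives, the neuron fires when $c_1(T)=0$. If a single pulse with $\xi<\varepsilon/2$ arrives at a sufficiently early time $s$, it fires when $c_1(T)=e^{\gamma s}\xi\neq0$. Both events have positive probability, and both crossings are continuous.

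### A.2 Crossings by pulses

The remaining case is pure pulse input with $\beta\ge0$. Since the neuron fires, the support of $\xi$ contains some $a>0$. If there is no inhibition, condition 1 lets us choose $a<\varepsilon/2$.

Consider the gap $g=e^{-\gamma t}(c_1-Y)$. It starts at $\varepsilon$, obeys $\dot g=\beta-\gamma g$ between pulses, and drops by $\xi$ at a pulse.

Call a gap *reachable* at a given time if a finite pulse sequence, with amplitudes in the support, leads to it while keeping $g>0$. Call a time $t$ *critical* if, for some integer $j\ge1$, gaps on both sides of $ja$ and arbitrarily close to it are reachable at times arbitrarily close to $t$.

Suppose $c_1(t)\ne c_2(t)$ at a critical time. Append $j$ pulses of size $a$ in rapid succession to a suitable sequence. We can arrange that the first $j-1$ leave $g>0$ and that the last puts $Y$ strictly between $c_1$ and $c_2$. All these inequalities are strict, so they hold with positive probability.

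If $c_1<Y<c_2$ at the last pulse, its time equals $T_1$ but not $T_2$. If $c_2<Y<c_1$, neuron 2 has fired by then and neuron 1 has not. Either case contradicts $T_1=T_2$. It therefore suffices to find two critical times.

For the PIF, condition 2 gives $\beta>0$. Without pulses, $g=\varepsilon+\beta t$ passes through infinitely many multiples of $a$, and each passage time is critical.

For the LIF, apply one pulse, inhibitory if possible and of size $a$ otherwise. Varying its time makes an open interval $I$ of gaps reachable at a fixed early time. Without inhibition we may take $I\subset(a,\infty)$, because $\varepsilon>2a$. Whenever the relaxation toward $\beta$ carries an interval of reachable gaps through a positive multiple of $a$, the passage times form an interval of critical times. There are four cases.

- With inhibition, further inhibitory pulses move $I$ above a multiple of $a$ that exceeds $\beta$. The interval then relaxes through that multiple.
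- Without inhibition and with $\beta<a$, the interval $I$ relaxes downward through $a$.
- Without inhibition and with $\beta>a$, shrink $I$ so that its closure lies strictly between consecutive multiples of $a$. Rapid pulses move it into $(0,a)$, and it then relaxes upward through $a$.
- Without inhibition and with $\beta=a$, omit the first pulse. The gap falls through $2a$ at some time $s$. A pulse just before or after $s$ leaves it just above or below $a$, where it stays. Every $t>s$ is critical.

This completes the proof of Theorem 2. ∎

## References

Borovkov, K. and Downes, A. N. (2010). On boundary crossing probabilities for diffusion processes. *Stochastic Process. Appl.* 120, 105–129.

Borovkov, K. and Novikov, A. (2008). On exit times of Lévy-driven Ornstein–Uhlenbeck processes. *Statist. Probab. Lett.* 78, 1517–1525. arXiv:0709.1746.

Droste, F. and Lindner, B. (2014). Integrate-and-fire neurons driven by asymmetric dichotomous noise. *Biol. Cybern.* 108, 825–843.

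Droste, F. and Lindner, B. (2017). Exact analytical results for integrate-and-fire neurons driven by excitatory shot noise. *J. Comput. Neurosci.* 43, 81–91.

Greenwood, P. and Pitman, J. (1980). Fluctuation identities for Lévy processes and splitting at the maximum. *Adv. Appl. Probab.* 12, 893–902.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104, 545–550.

Olmi, S., Angulo-Garcia, D., Imparato, A. and Torcini, A. (2017). Exact firing time statistics of neurons driven by discrete inhibitory noise. *Sci. Rep.* 7, 1577.

Richardson, M. J. E. (2024). Linear and non-linear integrate-and-fire neurons driven by synaptic shot noise with reversal potentials. *Phys. Rev. E* 109, 024407.

Richardson, M. J. E. and Swarbrick, R. (2010). Firing-rate response of a neuron receiving excitatory and inhibitory synaptic shot noise. *Phys. Rev. Lett.* 105, 178102.

Sacerdote, L. and Giraudo, M. T. (2013). Stochastic integrate and fire models: a review on mathematical methods and their applications. In *Stochastic Biomathematical Models*, Springer. arXiv:1101.5539.

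Shadlen, M. N. and Newsome, W. T. (1998). The variable discharge of cortical neurons: implications for connectivity, computation, and information coding. *J. Neurosci.* 18, 3870–3896.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Stein, R. B. (1965). A theoretical analysis of neuronal variability. *Biophys. J.* 5, 173–194.

Tuckwell, H. C. and Richter, W. (1978). Neuronal interspike time distributions and the estimation of neurophysiological and neuroanatomical parameters. *J. Theor. Biol.* 71, 167–183.

Vilela, R. D. and Lindner, B. (2009). Are the input parameters of white noise driven integrate and fire neurons uniquely determined by rate and CV? *J. Theor. Biol.* 257, 90–99. arXiv:0912.2366.

Wang, Y. and Zhang, J. (2026). Exact mean first-passage time and a Poisson-smoothing crossover in renewal shot noise. arXiv:2611.18675.
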